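# The price of monotonicity for high-dimensional optimization in narrow curved valleys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations a minimization method loses by refusing to go uphill. The objective is a black box $f=F+cP$, where $F$ and $P$ obey fixed smoothness bounds, $P$ vanishes on the floor of a valley and satisfies a Polyak–Łojasiewicz inequality, and $c$ is large. A method may be randomized, may use derivatives of all orders at its iterates, and may search exactly over subspaces whose dimension grows by a bounded amount per iteration. For small $\epsilon$, $c\ge\epsilon^{-3}$ and unrestricted dimension, the best monotone method needs $\Theta(c^{1/4}\epsilon^{-5/4})$ iterations to reduce the gradient norm to $\epsilon$. If $f$ may rise by $B$ above its best earlier value, the number is $\Theta(\epsilon^{-1}(c/(B+\epsilon))^{1/4})$, up to an additive term $O(\epsilon^{-2}\log\log c)$. For $c\ge\epsilon^{-7}$ and a start on the wall of the valley, a method obeying the nonmonotone Wolfe rule needs only $O(\epsilon^{-2}\log\log c)$ iterations, while the lower bound for monotone methods remains in force.

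*Keywords:* Nonmonotone line search; Wolfe's rule; Curved valley; Oracle complexity; Unconstrained optimization

## 1. Introduction

We study the problem
$$\min_{x\in R^n} f(x), \tag{1.1}$$
where $f$ is smooth and bounded below. We write $g=\nabla f$, $H=\nabla^2f$ and $g_k=g(x_k)$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the operator norms that it induces. A point $x$ is *$\epsilon$-stationary* if $\|g(x)\|\le\epsilon$.

Nonmonotone techniques go back to the watchdog strategy [1] and the line search of Grippo, Lampariello and Lucidi [2]; an averaged variant is given in [3]. In its Wolfe form, the rule of [2] accepts a step $p_k=x_{k+1}-x_k$ with $g_k^Tp_k<0$ when
$$f(x_{k+1})\le\max_{0\le j\le\min\{k,M\}}f(x_{k-j})+\rho\, g_k^Tp_k,\qquad g_{k+1}^Tp_k\ge\delta\, g_k^Tp_k. \tag{1.2}$$
We fix $0<\rho<1/2$ and $\rho<\delta<1$. The memory $M=0$ gives the monotone rule.

Han, Sun and Dang [4] extended (1.2) to the curvilinear search of Moré and Sorensen [5]. Their motivation, shared by much of this literature, is that monotone methods are slow in narrow curved valleys. Their results for the scaled Rosenbrock function support this view. From the standard starting point, their method with $M=6$ uses 31 gradients for both $c=10^4$ and $c=10^6$. With $M=0$ it uses 97 gradients in the first case and fails in the second.

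Such experiments leave open whether monotonicity itself is at fault. A monotone method with better directions, higher derivatives or a better search might be equally fast. To our knowledge, existing theory does not decide this question. The worst-case bounds for nonmonotone searches in [6,7] do not improve on the order of the monotone ones. The general lower bounds of [8] are attained by monotone methods such as cubic regularization [9]. The ravine method [10] and the analysis in [11] show that long steps help particular algorithms. The closest result is due to Jarre [12], who proved that a piecewise linear descent path for a Chebyshev–Rosenbrock function needs exponentially many segments. His bound does not cover methods that search along curves or subspaces, or that jump over a ridge.

In this paper we prove that monotonicity has an unavoidable cost, and we compute that cost. Let $\mathcal N(c,\epsilon,B)$ be the number of iterations needed on valleys of stiffness $c$, in unrestricted dimension, when no iterate may exceed an earlier one in value by more than $B$. Precise definitions are given in Section 2. For small $\epsilon$, $c\ge\epsilon^{-3}$ and $B$ at most a small multiple of $c$, we show that
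$$\frac1{10\,\epsilon}\Big(\frac c{B+\epsilon}\Big)^{1/4}\le\mathcal N(c,\epsilon,B)\le O\Big(\frac1\epsilon\Big(\frac c{B+\epsilon}\Big)^{1/4}+\frac{\log\log c}{\epsilon^2}\Big). \tag{1.3}$$
For $B=0$ the last term can be dropped, so the optimal monotone complexity is $\Theta(c^{1/4}\epsilon^{-5/4})$. By comparison, the bound of [9] is $O(c^{1/2}\epsilon^{-3/2})$ from a start on the floor.

The lower bound holds even for a start on the wall of the valley. From such a start, and for $c\ge\epsilon^{-7}$, a method satisfying (1.2) with $M=O(\log\log c)$ needs only $O(\epsilon^{-2}\log\log c)$ iterations. The lower bound in (1.3) uses a dimension polynomial in $c/\epsilon$. We also give a simpler separation, for functions of Rosenbrock type, in which the dimension is proportional to the total number of search directions.

Our algorithms alternate steps along and across the valley, as in [10]. The local geometry that they use is known, see [13]. The lower bounds use randomly rotated chains as in [8], gates of the kind used in [14], and a rotational invariance argument related to [15]. Two further devices give the exact order. Our optimal monotone method deliberately stays on the wall, so that its height can absorb the error of a long step. Our hard function reveals each new descent direction only near the floor, so that a monotone method must repeatedly give up that height.

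Section 2 describes the problems, the methods and the algorithm. Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 2. Curved valleys and the new algorithm

Throughout, $\Lambda\ge1$ is a fixed constant and $c\ge1$.

**Definition 2.1.** A pair $(f,x_0)$ is a *valley problem of stiffness $c$* if $f=F+cP$, where $F,P\in C^3(R^n)$ are nonnegative, $P\not\equiv0$, and

1. $\|\nabla F\|$, $\|\nabla^2F\|$, $\|\nabla^3F\|$, $\|\nabla^2P\|$ and $\|\nabla^3P\|$ are at most $\Lambda$ everywhere;
2. $P\le\Lambda\|\nabla P\|^2$ wherever $P\le2$;
3. $F(x_0)\le\Lambda$ and $P(x_0)\le1$.

The set $\{P=0\}$ is the *floor*. The start is *on the wall* if $P(x_0)\ge1/\Lambda$.

Condition 2 holds for $P=\|a(x)\|^2$ when the Jacobian of $a$ has uniformly full row rank. The class therefore models quadratic penalty functions and scaled Rosenbrock functions. A method knows $c$, $\Lambda$ and $\epsilon$, but it has no separate access to $F$ and $P$.

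**Definition 2.2.** A *method of width $m$* maintains a linear subspace $V$, initially spanned by $x_0$, and always knows the restriction of $f$ to $V$. In iteration $k$ it receives all existing derivatives of $f$ at $x_k$. It then adjoins at most $m$ vectors to $V$, one after another, and selects $x_{k+1}\in V$. Every choice may depend on all earlier information and on a random seed.

This model includes exact line searches, trust-region trials and subspace minimization. It also includes the search of [4], whose curvature test needs only derivatives along $V$. Its essential restriction is that every point at which a full gradient is evaluated counts as an iterate.

**Definition 2.3.** A run has *allowance* $B\ge0$ if
$$f(x_k)\le f(x_j)+B\quad\text{for all } j<k. \tag{2.1}$$
It is *monotone* if it has allowance $0$. We let $\mathcal N(c,\epsilon,B)$ be the least $k$ for which there is a width $m$ with the following property. In every dimension, some method of width $m$ satisfies (2.1) and has an $\epsilon$-stationary point among $x_0,\dots,x_k$ with probability at least $1/2$, on every valley problem of stiffness $c$.

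Put $\mu=1/(4\Lambda)$, and call an eigenvalue of $H(x)$ *stiff* if it is at least $\mu c$. Let $\Pi=\Pi(x)$ be the spectral projector for the other eigenvalues. The *normal step* $s=s(x)$ is the Newton step in the stiff eigenspaces:
$$\Pi s=0,\qquad Hs=-(I-\Pi)g.$$
In the analysis we measure the height of a point by
$$h(x)=\sqrt{P(x)}+1/c.$$
In Sections 2 and 3, the letter $C$ denotes constants depending only on $\Lambda,\rho,\delta$.

**Lemma 2.4.** *There are constants $h_0>0$ and $C_0\ge1$, depending only on $\Lambda,\rho,\delta$ and satisfying $4C_0h_0\le1$, such that the following statements hold whenever $h=h(x)\le h_0$.*

(a) *We have $\|g\|\le C_0ch$ and $\|s\|\le C_0h$. Both $\|\Pi(g-\nabla F(x))\|$ and $\|g(x+s)-\Pi g\|$ are at most $C_0ch^2$.*

(b) *If $s\ne0$, then the step $s$ satisfies (1.2) with $M=0$.*

(c) *If $\Pi v=v$, $\|v\|\le h_0$ and $y=x+s+v$, then $h(y)\le C_0(h^2+\|v\|^2+1/c)$.*

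(d) *$H(x)$ has a stiff eigenvalue. If $e$ is a unit eigenvector for it, $y$ is as in (c) and $0\le\beta\le h_0$, then both $e^T\nabla P(y+\beta e)$ and $\sqrt{P(y+\beta e)}$ are at least $\beta/C_0-C_0h(y)$.*

(e) *If also $h(x')\le h_0$, then $\|\Pi(x)-\Pi(x')\|\le C_0\|x-x'\|$.*

**Proof.** Since $P\ge0$ and $\|\nabla^2P\|\le\Lambda$, we have $\|\nabla P\|^2\le2\Lambda P$. Thus $\sqrt P$ is Lipschitz with constant $\sqrt\Lambda$. By condition 2, $\sqrt P$ decreases at a rate of at least $1/(2\sqrt\Lambda)$ per unit length along the steepest descent curve of $P$. This curve leads from $x$ to a floor point $z$ with $\|x-z\|\le2\sqrt{\Lambda P(x)}$. Expanding condition 2 to second order at $z$ shows that the nonzero eigenvalues of $\nabla^2P(z)$ are at least $2\mu$. Moreover,
$$\|H(x)-c\nabla^2P(z)\|\le Cch. \tag{2.2}$$
For small $h_0$, it follows that $\|\Pi H\|\le Cch\le\mu c/2$.

(a) We have $\|g\|\le\Lambda+c\sqrt{2\Lambda P}\le Cch$, and hence $\|s\|\le Ch$. By Taylor's formula and (2.2), $c\nabla P(x)=H(x-z)+O(ch^2)$. Applying $\Pi$ gives the third bound. The fourth follows from $g+Hs=\Pi g$ and $\|\nabla^3f\|\le2\Lambda c$.

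(b) We have $-g^Ts=s^THs\ge\mu c\|s\|^2$, while
$$f(x+s)-f(x)=\tfrac12g^Ts+O(c\|s\|^3),\qquad g(x+s)^Ts=O(c\|s\|^3).$$
These relations give (1.2) for small $h_0$.

(c) Taylor's formula gives $g(y)=\Pi g+Hv+O(c(h+\|v\|)^2)$. Here $\|\Pi g\|\le\Lambda+Cch^2$ and $\|Hv\|\le Cch\|v\|$. Hence $\|\nabla P(y)\|\le C(h^2+\|v\|^2+1/c)$. Since $P(y)\le2$ for small $h_0$, condition 2 gives the claim.

(d) Let $Z$ be the closed set of floor points at which $\nabla^2P=0$. By the eigenvalue gap, all floor points near a point of $Z$ belong to $Z$. At any $x'$ near a point of $Z$, Taylor's formula at the floor point associated with $x'$ then gives $P(x')\le CP(x')^{3/2}$, so $P(x')=0$. Thus $Z$ is also open. It is empty because $P\not\equiv0$, and so (2.2) yields a stiff eigenvalue.

For small $h_0$ we have $e^T\nabla^2P\,e\ge\mu/2$ on the segment from $y$ to $y+\beta e$. Therefore $e^T\nabla P(y+\beta e)\ge\mu\beta/2-\sqrt{2\Lambda}\,h(y)$. The other bound follows from $\|\nabla P\|^2\le2\Lambda P$.

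(e) Write $\Pi'=\Pi(x')$. The stiff eigenvalues at either point are separated by at least $\mu c/2$ from the nonstiff eigenvalues at the other. The $\sin\Theta$ theorem [16] therefore bounds both $\|\Pi(I-\Pi')\|$ and $\|(I-\Pi)\Pi'\|$ by $2\|H(x)-H(x')\|/(\mu c)$. The difference of these two matrices is $\Pi-\Pi'$.

Finally, take $C_0$ to be the largest constant obtained, and decrease $h_0$ if necessary. $\square$

Let $\ell=\lceil\log_2\log_2c\rceil$. To *settle* means to take $\ell$ successive normal steps, omitting those that are zero. The following algorithm has width two. It has three variants, one of which is chosen in advance.

**Algorithm 2.5.**

**Step 0.** Data: $x_0$, $c$, $\epsilon$, and constants $\kappa>1>\theta>0$. Set $j=1$.

**Step 1.** Take steepest descent steps satisfying (1.2) with $M=0$ until $\|g\|\le h_0c/(2\sqrt\Lambda)$. Then settle.

**Step 2.** Compute $\Pi$ and $s$ at the current iterate $x$. If $\|\Pi g\|\le\epsilon/2$, move to $x+s$ and stop. Otherwise put $d=-\Pi g/\|\Pi g\|$, and choose a stiff unit eigenvector $e$ with $g^Te\le0$.

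**Step 3.** Carry out the chosen variant.

*(A) Monotone variant.* Put
$$\tau=\tau_j=\theta\min\{(j\epsilon/c)^{1/3},(\epsilon/c)^{1/4}\},\qquad y=x+s+\tau d.$$
If $f(y+\kappa\tau^2e)\le f(x)-\epsilon\tau/32$, set $\beta=\kappa\tau^2$. Otherwise find $\beta\in[0,\kappa\tau^2]$ with
$$f(x)-\epsilon\tau/16\le f(y+\beta e)\le f(x)-\epsilon\tau/32. \tag{2.3}$$
Move to $y+\beta e$.

*(B) Variant with allowance $B\ge\epsilon$.* Put $\tau=\theta\min\{\epsilon,(B/c)^{1/4}\}$. Keeping $d$ fixed, take $\lceil\theta\epsilon/\tau\rceil$ steps of the form $x\leftarrow x+s(x)+\tau\Pi(x)d$. Then settle.

*(C) Nonmonotone Wolfe variant.* Put $\tau=\theta\epsilon$, $y=x+s+\tau d$ and $L_j=(1-j\epsilon^3)\kappa^2c\tau^4$. Move to $y+\beta e$, where $\beta$ is the least nonnegative solution of $f(y+\beta e)=L_j$. Then settle.

**Step 4.** Increase $j$ by one and return to Step 2.

## 3. Convergence analysis

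**Assumption 3.1.** The pair $(f,x_0)$ is a valley problem with $0<\epsilon\le\epsilon_0$ and $c\ge\epsilon^{-3}$. The constants are chosen in the following order, in terms of $\Lambda,\rho,\delta$ alone: $\kappa$ sufficiently large, then $\theta$ sufficiently small, then $\epsilon_0$ sufficiently small.

The constants denoted by $C$ do not depend on $\kappa$ or $\theta$. We put $A=3C_0$. In every variant $\tau\ge\theta(\epsilon/c)^{1/3}\ge\theta c^{-4/9}$, so
$$\tau\le\theta\epsilon,\qquad \tau^2\ge\ell/c\ge1/c. \tag{3.1}$$
We call a point $x$ *settled* if $h(x)\le2C_0/c$.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds.*

(a) *Settling from a point $x$ with $h(x)\le h_0$ ends at a settled point. The height never exceeds $\max\{h(x),2C_0/c\}$, and the total length of the steps is at most $C(h(x)+\ell/c)$.*

(b) *Step 1 is monotone, takes at most $\ell+C$ iterations, and ends at a settled point with $F\le C$.*

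**Proof.** (a) Let $\zeta_i$ be $2C_0$ times the height after $i$ normal steps. Then $\zeta_0\le1/2$, and Lemma 2.4(c) gives $\zeta_{i+1}\le\max\{\zeta_i^2,4C_0^2/c\}$. Hence $\zeta_i\le\max\{\zeta_0^{2^i},4C_0^2/c\}$. All three claims follow from this bound, $2^{-2^\ell}\le1/c$ and $\|s\|\le C_0h$.

(b) Wolfe steps exist because $f$ is bounded below. Since $g$ is Lipschitz with constant $2\Lambda c$, a steepest descent step $p$ lowers $f$ by at least
$$\rho\|g\|\|p\|\ge\rho(1-\delta)\|g\|^2/(2\Lambda c).$$
During these steps $\|g\|\ge c/C$, and $f(x_0)\le\Lambda+c\le2c$. Their number and their total length are therefore at most $C$, and $P\le2$ throughout. When they end, condition 2 gives $h\le h_0$. Now apply (a), Lemma 2.4(b) and $\|\nabla F\|\le\Lambda$. $\square$

**Lemma 3.3.** *Suppose that Assumption 3.1 holds.*

(a) *Let Step 2 be reached at a point $x$ with $C_0c\,h(x)^2\le\epsilon/8$, as is the case when $x$ is settled. Then either the algorithm stops at an $\epsilon$-stationary point without increasing $f$, or $\nabla F(x)^Td\le-3\epsilon/8$.*

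(b) *Let $\tau$ satisfy (3.1) and let $h(x)\le\kappa^2\tau^2$. Suppose that $\Pi v=v$, $\|v\|\le1$ and $\nabla F(x)^Tv\le-\epsilon/4$. Then $y=x+s+\tau v$ satisfies*
$$h(y)\le A\tau^2,\qquad F(y+\beta e)\le F(x)-\epsilon\tau/8$$
*for every unit vector $e$ and every $\beta\in[0,\kappa^2\tau^2]$.*

**Proof.** Part (a) follows from Lemma 2.4(a) and (b). In part (b) we have $h(x)\le\tau$ for small $\theta$, so Lemma 2.4(c) gives the first bound. Taylor's formula gives
$$F(y+\beta e)-F(x)\le-\epsilon\tau/4+C\kappa^2\tau^2,$$
and the second bound follows from $\tau\le\theta\epsilon$. $\square$

**Theorem 3.4.** *Under Assumption 3.1, variant (A) is well defined and monotone. It reaches an $\epsilon$-stationary point in $O(c^{1/4}\epsilon^{-5/4})$ iterations.*

**Proof.** We show by induction that at the $j$th visit to Step 2,
$$h(x)\le\kappa^2\tau_j^2,\qquad cP(x)\ge A^2c\tau_j^4-\epsilon\tau_j/16. \tag{3.2}$$
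For $j=1$, the first inequality holds because $x$ is settled. The right side of the second is negative because $c\tau_1^3=\theta^3\epsilon$.

Assume (3.2), and write $\tau=\tau_j$. Since $c\tau^4\le\theta^4\epsilon$, Lemma 3.3(a) applies. If the algorithm does not stop, Lemma 3.3(b) and (3.2) give
$$f(y)\le F(x)-\epsilon\tau/8+A^2c\tau^4\le f(x)-\epsilon\tau/16.$$
By continuity the required $\beta$ exists. The new iterate $x^+=y+\beta e$ has $f(x^+)<f(x)$, and
$$h(x^+)\le(A+\sqrt\Lambda\,\kappa)\tau^2\le\kappa^2\tau_{j+1}^2.$$

If $\beta=\kappa\tau^2$, then Lemma 2.4(d) gives $\sqrt{P(x^+)}\ge2A\tau^2\ge A\tau_{j+1}^2$ for large $\kappa$. Otherwise (2.3) holds. In that case $F$ has fallen by at least $\epsilon\tau/8$ and $f$ by at most $\epsilon\tau/16$, so
$$cP(x^+)\ge cP(x)+\epsilon\tau/16\ge A^2c\tau_j^4.$$
Moreover,
$$A^2c(\tau_{j+1}^4-\tau_j^4)\le\tfrac43A^2c\,\tau_{j+1}(\tau_{j+1}^3-\tau_j^3)\le\tfrac43A^2\theta^3\epsilon\tau_{j+1}\le\epsilon\tau_{j+1}/16.$$
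In both cases (3.2) holds for $j+1$.

Each pass through Step 3 lowers $F$ by at least $\epsilon\tau_j/8$. For $j\ge(c/\epsilon)^{1/4}$ we have $\tau_j=\theta(\epsilon/c)^{1/4}$. Since $F\le C$ after Step 1 and $F\ge0$ everywhere, the bound follows. $\square$

**Theorem 3.5.** *Under Assumption 3.1, and for $B\ge\epsilon$, variant (B) has allowance $B$. It reaches an $\epsilon$-stationary point in*
$$O\big(\epsilon^{-1}(c/B)^{1/4}+\epsilon^{-2}\log\log c\big)$$
*iterations.*

**Proof.** Consider a pass that starts at a settled point $\bar x$, and put $J=\lceil\theta\epsilon/\tau\rceil$. We claim that each of its first $J$ steps has length at most $2\tau$, ends at height at most $A\tau^2$, and lowers $F$ by at least $\epsilon\tau/8$.

If this is true of the earlier steps, then the current point satisfies $h(x)\le A\tau^2$ and $\|x-\bar x\|\le2J\tau\le4\theta\epsilon$. By Lemmas 2.4(e) and 3.3(a),
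$$\nabla F(x)^T\Pi(x)d\le-3\epsilon/8+C\theta\epsilon\le-\epsilon/4.$$
Lemma 3.3(b) and $\|s\|\le C_0A\tau^2\le\tau$ now prove the claim for the next step.

By Lemma 3.2(a) and (3.1), the subsequent settling keeps $h\le A\tau^2$. The total variation of $F$ along it is at most $C\tau^2\le\epsilon\tau/16$. Hence the pass lowers $F$ by at least $J\epsilon\tau/16\ge\theta\epsilon^2/16$. There are $O(\epsilon^{-2})$ passes, each with at most $J+\ell\le2+\epsilon(c/B)^{1/4}+\ell$ iterations.

It remains to check (2.1). Any two settling phases are separated by a decrease of $F$ of at least $\epsilon\tau/8$. So if $x_i$ precedes $x_k$ and both belong to the passes, then
$$f(x_k)-f(x_i)\le\epsilon\tau/16+A^2c\tau^4\le\epsilon/2+B/2\le B.$$
Step 1 and the final normal step are monotone, so (2.1) holds for the whole run. $\square$

**Theorem 3.6.** *Suppose that Assumption 3.1 holds, that $c\ge\epsilon^{-7}$, and that the start is on the wall. Then variant (C) is well defined and reaches an $\epsilon$-stationary point in $O(\epsilon^{-2}\log\log c)$ iterations. All its steps satisfy (1.2) for every $M\ge\ell+C$.*

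**Proof.** Consider a pass with $j\le1/(2\epsilon^3)$ that starts at a settled point $x$ with $F(x)\le C$. By Lemmas 2.4(d) and 3.3, for $0\le\beta\le\kappa^2\tau^2$ we have $0\le F(y+\beta e)\le C\le c\tau^4$ and
$$\beta/C_0-C_0A\tau^2\le\sqrt{P(y+\beta e)}\le A\tau^2+\sqrt\Lambda\,\beta.$$
Also $\kappa^2c\tau^4/2\le L_j\le\kappa^2c\tau^4$. For large $\kappa$, the required solution therefore exists and satisfies
$$\tau^2\le\kappa\tau^2/C\le\beta\le C\kappa\tau^2\le\kappa^2\tau^2\le\tau. \tag{3.3}$$

The point $x^+=y+\beta e$ has $h(x^+)\le C\beta$ and $F(x^+)\le F(x)-\epsilon\tau/8$. Settling raises $F$ by at most $C\kappa\tau^2\le\epsilon\tau/16$. Each pass thus lowers $F$ by at least $\theta\epsilon^2/16$. The algorithm stops after at most $C/(\theta\epsilon^2)$ passes, before $j$ reaches $1/(2\epsilon^3)$. This gives the iteration bound.

The steepest descent steps and the normal steps satisfy (1.2) already with $M=0$. Consider the long step $p=s+\tau d+\beta e$. We have $g^Tp<0$ by construction. Since $x$ is settled, $\|g\|\le C$, and so $|g^Tp|\le C\tau$.

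The maximum in (1.2) is at least $L_{j-1}$. For $j\ge2$, that value was attained at most $\ell$ iterations earlier. For $j=1$, the point $x_0$ is still in the memory, and $f(x_0)\ge c/\Lambda\ge L_0$. The first inequality in (1.2) now follows from
$$L_{j-1}-L_j=\kappa^2\theta^4c\,\epsilon^7\ge\kappa^2\theta^4\ge C\tau.$$

For the second inequality, put $g^+=g(x^+)$. By Lemma 2.4 and (3.3), we have $\|g^+\|\le Cc\beta$ and
$$|d^Tg^+|\le\|\Pi(x^+)g^+\|+\|\Pi(x)-\Pi(x^+)\|\,\|g^+\|\le\Lambda+Cc\beta^2+Cc\beta\tau\le Cc\beta\tau.$$
Furthermore, $e^Tg^+\ge c(\beta/C_0-C\tau^2)$ by Lemma 2.4(d), and $\|s\|\le C/c\le C\tau^2$. Consequently
$$p^Tg^+\ge c\beta(\beta/C_0-C\tau^2).$$
By (3.3) this is positive for large $\kappa$, whereas $\delta g^Tp<0$. $\square$

## 4. Lower bounds

In this section $C$ denotes absolute constants. Fix a nondecreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(t)=1-S(|t|-1)$. Thus $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$.

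The first lemma limits what searches over subspaces can learn about hidden directions.

**Lemma 4.1.** *Let $N,T\ge1$, $0<\sigma\le1$ and $n\ge C(N+T)/\sigma^2$. Let $U$ be a uniformly random orthogonal matrix of order $n$, with first columns $a_1,\dots,a_N$. Suppose that a randomized procedure learns about $U$ only through two kinds of adaptive requests:*

- *it submits a vector $x$ and receives $U^Tx$, at most $T$ times;*
- *it names an index $j\le N$, and $a_j$ is disclosed.*

*Then, with probability at least $0.99$, every submitted vector satisfies*
$$|a_j^Tx|\le\sigma\|x^\perp\|\quad\text{for every } a_j \text{ not disclosed before its submission}, \tag{4.1}$$
*where $x^\perp$ is the component of $x$ orthogonal to $a_1,\dots,a_N$.*

**Proof.** At any moment, let $X$ be the span of the submitted and disclosed vectors, and let $Y=U^TX$. By invariance, given the history, $U^T$ acts as a uniformly random isometry from $X^\perp$ onto $Y^\perp$.

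We may therefore generate the answers from independent standard Gaussian vectors $z_1,\dots,z_T$. At the $i$th submission, the component of $x$ in $X^\perp$ is mapped to the vector of the same length that points along the projection of $z_i$ on $Y^\perp$. Disclosures are generated with separate randomness, and disclosing $a_j$ adjoins the $j$th coordinate vector to $Y$. By induction, each answer $U^Tx$ is the sum of a vector in $\operatorname{span}\{z_1,\dots,z_T\}$ and a vector supported on the indices already disclosed.

We use the following bounds from [17]. For a standard Gaussian $a\times b$ matrix, the largest singular value is at most $\sqrt a+\sqrt b+4$. If $a\ge b$, the smallest is at least $\sqrt a-\sqrt b-4$. Each bound fails with probability at most $e^{-8}$.

Apply the first bound to the first $N$ rows of $(z_1,\dots,z_T)$, and the second to the remaining rows. With probability at least $0.99$, the first $N$ coordinates of every vector in the span have norm at most $\sigma$ times the norm of its remaining coordinates. This implies (4.1). $\square$

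The basic mechanism already appears for functions of Rosenbrock type, with any prescribed finite number of bounded derivatives of the floor.

**Theorem 4.2.** *Let $\nu,N,m\ge1$ be integers, and suppose that*
$$c>4(1+B)(2N)^{2\nu},\qquad n\ge CmN.$$
*For every method of width $m$ there is a $C^\infty$ curve $\gamma:R\to R^{n-1}$, whose first $\nu$ derivatives are bounded in terms of $\nu$ alone, such that the following holds for*
$$f(t,y)=(1-t)^2+c\|y-\gamma(t)\|^2,\qquad x_0=0.$$
*The probability that the method reaches $f(x_k)\le1/4$ for some $k<N$ without violating (2.1) is at most $0.01$. Newton's method with unit steps reaches the minimum value $0$ in two iterations.*

**Proof.** Take $a_1,\dots,a_N\in R^{n-1}$ as in Lemma 4.1, with $\sigma=1$. Put $\eta=1/(2N)$ and
$$\gamma(t)=\eta^\nu\sum_{j=1}^NS(t/\eta-j+1)\,a_j.$$
At each $t$, at most one term has nonzero derivatives, which gives the derivative bounds. All derivatives of $\gamma$ vanish at $0$ and at $1$. Hence the Newton iterates are $(1,0)$ and $(1,\gamma(1))$.

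We simulate the method by the requests of Lemma 4.1. We submit the $y$-part of each vector adjoined to $V$, which determines $f$ on $V$. We also submit the $y$-part of each iterate $x_k$, and then ask for $a_{k+1}$. The simulation stops if (2.1) or (4.1) fails.

If it has not stopped at $x_k=(t,y)$, then $f(x_k)\le1+B$. So $r=y-\gamma(t)$ satisfies $2\|r\|<\eta^\nu$. Since $y^\perp=r^\perp$, (4.1) gives
$$\eta^\nu S(t/\eta-k)=a_{k+1}^T(y-r)\le2\|r\|<\eta^\nu.$$
Thus $t<(k+1)\eta\le1/2$, and $f(x_k)>1/4$. Near $x_k$, the function involves only $a_1,\dots,a_{k+1}$, so the simulation can supply all its derivatives. Lemma 4.1 and averaging over $U$ complete the proof. $\square$

The dimension in Theorem 4.2 has the right order, since a method knows $f$ completely once it has adjoined $n$ independent vectors. We now prove the main lower bound.

**Theorem 4.3.** *There are absolute constants $\Lambda_0$ and $C_1$ with the following property. Let $\Lambda\ge\Lambda_0$, $0<\epsilon\le1$, $m\ge1$, and*
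$$c\ge\max\{\epsilon^{-3},C_1(B+\epsilon)\},\qquad n\ge C_1m(c/\epsilon)^4.$$
*For every method of width $m$ there is a $C^\infty$ valley problem of stiffness $c$ on which the probability of reaching an $\epsilon$-stationary iterate within*
$$k_*=\frac1{10\,\epsilon}\Big(\frac c{B+\epsilon}\Big)^{1/4}$$
*iterations, without violating (2.1), is at most $0.02$. The start may be prescribed to lie on the floor or on the wall.*

**Proof.** Put
$$\eta=10\Big(\frac{B+\epsilon}c\Big)^{1/4},\qquad w=\sqrt{\epsilon/c},\qquad K=\lceil1/\epsilon\rceil+1,\qquad N=\lfloor1/\eta\rfloor.$$
Both $\eta$ and $w$ are as small as we wish if $C_1$ is large.

Write $x=(u,y)$, with parts of dimensions $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. From two independent uniformly random orthogonal matrices, take orthonormal vectors $v_i$ in the $u$-space and $a_{ij}$ in the $y$-space, for $1\le i\le K$ and $1\le j\le N$. Put $t_i=v_i^Tu$ and $y_{ij}=a_{ij}^Ty$. The start is $x_0=(0,y_0)$, where $y_0$ is either zero or a fixed unit vector.

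The valley has $K$ stages. In stage $i$, the method must find $v_i$ and then follow $N$ small turns of the floor.

*Part 1. The function $F$.* Define
$$q(t)=\sqrt{1+(t-6)^2}-1,\qquad Q=q(-2)<8,\qquad b(t)=(Q-q(t))\chi(t).$$
Then $0\le b\le Q$, and $q+b=Q$ on $[-1,1]$. We also have
$$q(t)>2\ \text{ for } t\le3,\qquad \frac q{1+q}\le(q')^2\le2q. \tag{4.2}$$
Let $R$ be a sufficiently large absolute multiple of $K$. Put
$$W(u)=\int_0^{\|u\|-R}S(t)\,dt,\qquad D_i=W+\sum_{l<i}q(t_l)\quad(1\le i\le K+1),$$
$$G=W+\sum_{i=1}^K(q+b)(t_i)-\sum_{i=1}^K\chi(D_i)\,b(t_i),\qquad F=16\epsilon G.$$

The $i$th term of the last sum is supported in $\{D_i\le2,\ |t_i|\le2\}$. These sets are pairwise disjoint by (4.2). On $\{D_i\le2\}$ we have $\|\nabla D_i\|\le3$, again by (4.2), and the second and third derivatives of $D_i$ are bounded.

It follows that $G\ge0$, $G(0)\le QK$ and $\|\nabla G\|\le C\sqrt K$, and that the second and third derivatives of $G$ are bounded by $C$. Hence $F$ meets the requirements of Definition 2.1 with an absolute constant.

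We claim that
$$\|\nabla G\|\ge1/4\quad\text{whenever } |t_K|\le1. \tag{4.3}$$
Put $\lambda_i=-\chi'(D_i)b(t_i)$. These numbers lie in $[0,C]$, and at most one is nonzero. Differentiation gives
$$\nabla G=\nabla W+\sum_i\big[q'(t_i)+(1-\chi(D_i))b'(t_i)\big]v_i+\sum_i\lambda_i\nabla D_i.$$

Suppose first that $W>1/2$. Then $\|u\|>R$ and $u^T\nabla W\ge\|u\|/2$. Since $tq'(t)\ge-6$ and $|tb'(t)|\le C$, we obtain $u^T\nabla G\ge\|u\|/2-CK\ge\|u\|/4$.

Suppose next that $W\le1/2$. Let $i$ be the least index with $D_{i+1}>1$, which exists because $q(t_K)>2$. For $l\le i$ we have $\chi(D_l)=1$ and $\lambda_l=0$, so
$$v_l^T\nabla G=\Big(1+\sum_{j>i}\lambda_j\Big)\big(q'(t_l)+v_l^T\nabla W\big).$$
The two terms in the last factor can have opposite signs only if $0<t_l<6$, and then $|v_l^T\nabla W|\le6/R$. Since $\sum_{l\le i}q(t_l)>1/2$, (4.2) gives $\sum_{l\le i}q'(t_l)^2\ge1/3$. Therefore $\|\nabla G\|\ge1/\sqrt3-6\sqrt K/R\ge1/4$, which proves (4.3).

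*Part 2. The function $P$.* Define
$$\gamma_j(t)=\eta^2S\Big(\frac{t-2}\eta-j+1\Big),\qquad r=y-\sum_{i,j}\gamma_j(t_i)\,a_{ij},$$
$$P_0=\tfrac12\|y\|^2+\sum_{i,j}\Big[\tfrac12\gamma_j(t_i)^2-\gamma_j(t_i)\,y_{ij}\,\chi(y_{ij}/\eta)\Big].$$

If $|y_{ij}|\le\eta$, this coordinate contributes exactly $\frac12(y_{ij}-\gamma_j(t_i))^2$ to $P_0$. If $|y_{ij}|\ge\eta$, its contribution is $\frac12y_{ij}^2(1+O(\eta))$. In that case both $\partial P_0/\partial y_{ij}$ and $y_{ij}-\gamma_j(t_i)$ equal $y_{ij}(1+O(\eta))$. Hence
$$\tfrac14\|r\|^2\le P_0\le\|r\|^2,\qquad\|\nabla_yP_0\|\ge\tfrac12\|r\|. \tag{4.4}$$

The derivatives of order $k\le3$ of each bracket are $O(\eta^{3-k})$. At a given point, and for a given $i$, at most one $\gamma_j$ has nonzero derivatives at $t_i$. The second and third derivatives of the sum therefore split into blocks on disjoint groups of at most two coordinates. So $\|\nabla^2P_0\|$ and $\|\nabla^3P_0\|$ are at most $C$. Since $P_0\ge0$, this also gives $\|\nabla P_0\|\le C\sqrt{P_0}$.

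We now add a term that hides $v_i$ from points above the floor. Put $P=P_0+E$, where
$$E=16w^2\big(1-\chi(P_0/w^2)\big)\sum_i\chi(D_i)\,\big(b(t_i)-b(0)\big)\,\chi(t_i/w).$$
The terms of this sum have disjoint supports, and their derivatives of order $k$ are $O(w^{1-k})$ for $0\le k\le3$. Those of $\chi(P_0/w^2)$ are $O(w^{-k})$. Thus $\|\nabla^kE\|\le Cw^{3-k}$ for $0\le k\le3$.

Since $E$ vanishes where $P_0\le w^2$, we get $|E|\le CwP_0$ and $\|\nabla E\|\le Cw\|r\|$. Together with (4.4), this yields
$$\tfrac12P_0\le P\le2P_0,\qquad\|\nabla_yP\|\ge\tfrac14\|r\|. \tag{4.5}$$
In particular $P\le32\|\nabla P\|^2$. Also $P(x_0)=0$ if $y_0=0$, and $1/4\le P(x_0)\le1$ if $\|y_0\|=1$. Therefore $f=F+cP$ defines a valley problem with an absolute constant $\Lambda_0$ and with the prescribed kind of start.

*Part 3. No point with $|t_K|\le1$ is $\epsilon$-stationary.* Suppose that $\|g(x)\|\le\epsilon$. Since $F$ does not depend on $y$, (4.5) gives $\|r\|\le4w^2$. It follows that $P_0<w^2$ and that every $|y_{ij}|$ is less than $\eta$. Thus $P=\frac12\|r\|^2$ near $x$, and
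$$c\|r\|=\|\nabla_yf\|\le\epsilon,\qquad c\|\nabla_uP\|\le C\eta\,c\|r\|\le\epsilon.$$
Hence $16\epsilon\|\nabla G\|\le2\epsilon$. By (4.3), this forces $|t_K|>1$.

*Part 4. The simulation.* Arrange the hidden vectors in the order
$$v_1,\ a_{11},\dots,a_{1N},\ v_2,\ a_{21},\dots,a_{2N},\ \dots$$
and define the closed sets
$$\Omega_i=\{D_i\le2,\ P_0\le2w^2\}.$$
We submit both parts of every vector adjoined to $V$, and both parts of every iterate. The answers determine $f$ on $V$ and all the hidden coordinates of each iterate.

After an iterate has been submitted, we look at the first undisclosed vector in the list. If it is some $a_{ij}$, we ask for it. If it is some $v_i$, we ask for it only when the iterate lies in $\Omega_i$.

An iterate obeying (2.1) has $16\epsilon W\le f(x_0)+B\le Cc$, and hence $\|u\|\le Cc/\epsilon$. Apply Lemma 4.1 in the $u$-space with $\sigma$ a small multiple of $(\epsilon/c)^{3/2}$, and in the $y$-space with $\sigma=1$. Both $k_*$ and $KN$ are at most $Cc/\epsilon$, so the assumed dimension suffices.

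We stop the simulation if (2.1) or (4.1) fails. The probability that (4.1) ever fails is at most $0.02$. Until the simulation stops, every iterate satisfies
$$|t_l|<w,\qquad|y_{lj}|\le\|r\| \tag{4.6}$$
for all $v_l$ and $a_{lj}$ that were undisclosed when it was submitted.

We must show that the disclosed vectors determine $f$ near each iterate $x$. Suppose that exactly $i\ge0$ of the vectors $v_l$ were disclosed before $x$ was submitted. By (4.6), for $l>i$ we have $(q+b)(t_l)=Q$ and $\gamma_j(t_l)=0$ near $x$. By (4.2), $\chi(D_l)=0$ near $x$ for $l>i+1$.

The only remaining terms of $f$ that can involve a vector of a stage later than $i$ add up to
$$-16\epsilon\,\chi(D_{i+1})\Big[b(0)+\chi(P_0/w^2)\big(b(t_{i+1})-b(0)\big)\Big]. \tag{4.7}$$

Suppose first that the next vector in the list is $v_{i+1}$. If $x\notin\Omega_{i+1}$, then (4.7) does not involve $v_{i+1}$ near $x$. If $x\in\Omega_{i+1}$, then $v_{i+1}$ is disclosed. In both cases $f$ is determined near $x$.

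Suppose now that the next vector is $a_{ij}$. The vector $v_i$ was disclosed at an earlier iterate $x'\in\Omega_i$. At that point $|t_l|<w$ for $l\ge i$, and $b(t_l)=0$ for $l<i$ by (4.2). Hence
$$f(x')\le16\epsilon\big(2+Q(K-i+1)\big)+4\epsilon.$$
At $x$ we have $G\ge Q(K-i)-Q$, because at most one term in the last sum of $G$ is nonzero. The allowance (2.1) therefore gives
$$cP(x)\le B+16\epsilon(2+2Q)+4\epsilon\le292(B+\epsilon).$$
By (4.4) and (4.5),
$$4\|r\|^2\le32P(x)\le9344\,(B+\epsilon)/c<\eta^4.$$
Now (4.6) gives $\gamma_j(t_i)\le|y_{ij}|+\|r\|<\eta^2$, so that $t_i<2+j\eta\le3$. Consequently $\gamma_l(t_i)=0$ near $x$ for all $l>j$, and (4.7) vanishes near $x$ by (4.2). The disclosure of $a_{ij}$ thus determines $f$ near $x$.

The simulation is therefore faithful, and it discloses at most one vector per iterate. In the list, $v_K$ is preceded by
$$(K-1)(N+1)\ge1/(\epsilon\eta)=k_*$$
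vectors. So $|t_K|<w$ at every simulated iterate $x_k$ with $k\le k_*$. By Part 3, none of these iterates is $\epsilon$-stationary. Averaging over the two orthogonal matrices gives a fixed problem with the stated property. $\square$

Combining the upper and lower bounds, we obtain the main result.

**Theorem 4.4.** *Let $\Lambda\ge\Lambda_0$, $0<\epsilon\le\epsilon_0$ and $c\ge\max\{\epsilon^{-3},C_1(B+\epsilon)\}$. Then (1.3) holds. If $B\le\epsilon$, or if $B+\epsilon\le c\,(\epsilon/\log\log c)^4$, then*
$$\mathcal N(c,\epsilon,B)=\Theta\Big(\frac1\epsilon\Big(\frac c{B+\epsilon}\Big)^{1/4}\Big).$$
*The number $\epsilon_0$ and the implied constants depend only on $\Lambda$.*

**Proof.** Fix $\rho=1/4$ and $\delta=1/2$. The upper bounds follow from Theorem 3.4 when $B\le\epsilon$, and from Theorem 3.5 when $B>\epsilon$. The lower bound is Theorem 4.3. $\square$

**Remark 4.5.** For a start on the wall and $c\ge\epsilon^{-7}$, Theorems 3.6 and 4.3 separate the nonmonotone Wolfe rule from all monotone methods. At a fixed small tolerance, the respective iteration counts are $O(\log\log c)$ and $\Omega(c^{1/4})$.

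The hypothesis on the start cannot be omitted from Theorem 3.6. The rule (1.2), with any memory, and the rule of [3] keep all iterates in $\{f\le f(x_0)\}$. From a start on the floor they therefore have allowance $\Lambda$. By Theorem 4.3, they then need $\Omega(c^{1/4}/\epsilon)$ iterations in the worst case.

## 5. Conclusions

In high-dimensional curved valleys, the slowness of monotone methods is caused by monotonicity itself. Higher derivatives at the iterates, randomization and exact subspace searches of bounded width do not remove it. Under the hypotheses of Theorem 4.4, an uphill allowance $B$ changes the number of iterations according to the fourth-root law (1.3). From a start on the wall, the nonmonotone Wolfe rule permits a doubly logarithmic dependence on the stiffness.

Our upper bounds concern first-order stationarity and use knowledge of $c$ and $\Lambda$. The algorithms were designed to establish these bounds and have not been tested numerically. We have not determined whether the additive term $\epsilon^{-2}\log\log c$ is sharp.
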